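# One-Projection Stochastic Gradient Descent with a Near-Optimal Number of Matrix–Vector Products for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdavi, Yang, Jin, Zhu and Yi showed that stochastic gradient descent needs only one projection if it is given a gradient of the constraint function at every step. For a semidefinite constraint that gradient is an extreme eigenvector. Over $T$ steps, the Lanczos method then spends about $T^{5/4}$ matrix–vector products for a convex objective and $T^{3/2}$ for a strongly convex one. We give a one-projection algorithm that does not use this oracle. With high probability it attains the optimal rates $O(1/\sqrt T)$ and $O(1/T)$, and its number of products adapts to the spectrum of the constraint near the optimum. For example, if the objective is strongly convex and the constraint is Lipschitz in Frobenius norm, it uses $\tilde O(T^{6/5})$ products when the constraint matrix at the optimum has bounded Frobenius norm, and $\tilde O(T)$ when it has bounded trace norm. We prove a lower bound that matches up to logarithmic factors for every admissible spectral profile.

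## 1 Introduction

On a complicated domain, the projections in stochastic gradient descent (SGD) can cost far more than the gradients. Mahdavi et al. [12] proved that a single projection at the end suffices. For a domain $\{g\le 0\}$ they obtained the rate $O(1/\sqrt T)$ for convex objectives and $O(\ln T/T)$ for strongly convex ones, using $g$ and $\nabla g$ at every step.

The leading examples have $g(x)=\lambda_{\max}(M(x))$ for a symmetric matrix $M(x)$. Each step then solves an eigenvalue problem, to a precision that increases with $T$. The burden is heaviest in the strongly convex case, where the precision is about $1/T$.

This paper determines how much linear algebra a one-projection method needs. Our algorithm keeps one dual matrix for the whole run and samples a constraint direction from its exponential. It repeatedly raises the part of the dual spectrum that lies far below the top. This barely affects convergence, keeps the exponential cheap to apply, and has a cost that can be amortized over the run.

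Our contributions are the following.

- We strengthen both theorems of [12], reaching the optimal rates with one projection and no eigenvector oracle. The number of matrix–vector products is
$$\tilde O\Big(\min_{j\ge1}\big\{j+N\sqrt{1+s_j/\tau}\big\}\Big).$$
Here $N$ is the number of steps, $\tau$ is the tolerance on the constraint, and $s_j$ is, roughly, the mean of the $j$ largest singular values of $M$ near the optimum. The algorithm does not need to know $s_j$.
- We show that this expression is optimal, up to logarithmic factors, among methods that project once at the end. The lower bound matches jointly in the accuracy, the strong convexity, the regularity of the constraint and the sequence $(s_j)$.

## 2 Related Works

The penalty approach of [12] was extended to logarithmically many projections by Chen et al. [5], to further function classes by Yang et al. [17], and to nonconvex problems by Deng et al. [7]. All of these use $\nabla g$. Removing the factor $\ln T$ is not in itself new, since it follows from an exact penalty [6, 17] and weighted averaging [10]. Cotter et al. [6] learn a distribution over finitely many constraints, and our dual update is a matrix analogue of that idea. Sliding methods [11, 16] count the two kinds of oracle calls separately, as we do. On semidefinite domains they use a growing number of full decompositions or eigenvector computations.

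An extreme eigenvalue can be found to precision $\tau$ with $\tilde O(\tau^{-1/2})$ products [9]. Needell et al. [14] showed that, for one matrix of bounded Schatten-$p$ norm, detecting a violation of size $\tau$ takes $\tilde\Theta(\tau^{-p/(2p+1)})$ products. Running their method at every step is the best benchmark we know that has no polynomial dependence on the matrix size. We improve on it by sharing work between steps.

Sketched matrix multiplicative weights [2, 4] costs $\tilde O(T^{1/4})$ products per round for regret $\tilde O(\sqrt T)$. We use the rank-one sketch of Carmon et al. [4] and their analysis of its potential. Our lifting procedure contains the adaptive range finder of Halko et al. [8]. The lower bound builds on the Wishart technique of Braverman et al. [3], in the null-space form that Zhang et al. [18] developed for low-rank approximation.

## 3 Preliminaries

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. Let $M$ map $\mathcal B$ to symmetric $n\times n$ matrices so that $g_v(x)=v^\top M(x)v$ is convex for every $v$. For a convex $f$ on $\mathcal B$ we study
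$$\min_{x\in\mathcal K}f(x),\qquad \mathcal K=\{x\in\mathcal B: g(x)\le0\}\ne\emptyset,\qquad g(x)=\lambda_{\max}(M(x)).$$
The case $n=1$ is the general problem of [12]. We write $x^*$ for a minimizer, $\nabla$ for a subgradient, $\Pi$ for Euclidean projection, and $\widetilde\nabla f(x,\xi)$ for an unbiased estimate of $\nabla f(x)$ from a fresh sample $\xi$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The traceless part of $A$ is $A^\circ=A-(\operatorname{tr}A/n)I$. Its *spread* is $\lambda_{\max}(A)-\lambda_{\min}(A)$, which is at least $\|A^\circ\|$.

**Definition 1.** *For an integer $j\ge1$, let $\|A\|_{[j]}=\min_{c\in\mathbb R}\frac1j\sum_{i\le j}\sigma_i(A-cI)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros.*

This is a seminorm. It is at most $j^{-1/p}$ times the Schatten-$p$ norm.

**Definition 2.** *Let $\Lambda_j$ be the Lipschitz constant of $M$ in $\|\cdot\|_{[j]}$. The spectral profile at radius $r$ is the sequence $s(r)$ given by*
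$$s_j(r)=\|M(x^*)\|_{[j]}+r\Lambda_j.$$
*For a sequence $s$, put $\mathsf C(N,\tau,s)=\min_{j\ge1}\{j+N\sqrt{1+s_j/\tau}\}$.*

We work in exact arithmetic. A *product* is a multiplication of a vector by the algorithm's $n\times n$ dual matrix $Q$. If $M$ is affine, $Q$ is a multiple of $M$ at an average of the iterates, plus a matrix that the algorithm has built itself. A product is then one query $(x,u)\mapsto M(x)u$. The only other information used before the final projection is $\operatorname{tr}M(x)$ and one gradient $\nabla g_v$ per step.

## 4 Algorithms and Main Results

We assume the following for all $x\in\mathcal B$ and $v\in\mathbb R^n$.

**A1** $\quad\|\nabla f(x)\|\le G_1,\quad \|\nabla g_v(x)\|\le G_2\|v\|^2,\quad \|M(x)\|\le G_2$.

**A2** $\quad\mathbb E\exp(\|\widetilde\nabla f(x,\xi)-\nabla f(x)\|^2/\sigma^2)\le e$. The value $\sigma=0$ means exact gradients.

**A3** $\quad\rho\operatorname{dist}(x,\mathcal K)\le[g(x)]_+$ for some $\rho\in(0,G_2]$.

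**Remark 1.** For $n=1$, A1 and A2 are the assumptions of [12], with one constant for their two bounds on $g$. A3 is the consequence of their boundary condition that their proofs use, namely their inequality (13). If $M(0)\preceq-\theta I$, shrinking towards the origin gives A3 with $\rho=\theta$. This covers spectral-norm constraints and linear matrix inequalities that are strictly feasible at the origin. For the bare semidefinite cone, $M(X)=-X$, the point $-I/\sqrt n$ shows that the right value is $\rho=n^{-1/2}$, rather than the value $1$ given in [12]. Our cost bounds for that domain therefore depend polynomially on $n$.

Fix $T\ge1$ and $\delta\in(0,1)$, and set
$$G=G_1+\sigma,\qquad \lambda=G_1/\rho,\qquad H=\lambda G_2,\qquad L=\ln(4/\delta),$$
$$m=\lceil (H/G)^2\ln(8n)\rceil,\qquad N=mT,\qquad \omega=(16n)^5N/\delta,\qquad \ell=\ln\omega.$$

Algorithm 1 is written for a $\beta$-strongly convex objective. It takes $N$ steps and requests a stochastic gradient with probability $1/m$ at each. It thus uses $T$ stochastic gradients in expectation, and at most $2T$ except with probability $e^{-T/3}$.

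---
**Algorithm 1**: SGD with one projection and a lifted dual matrix

1. Set $x_1=0$, $Q_1=0$, $\chi=1$, $\eta_t=\frac{16}{\beta(t+1)}$ and $\alpha=\frac{\lambda\beta\ln(8n)}{24mNG^2L}$.
2. For $t=1,\dots,N$:
   - Draw $(u_0,u)$ uniformly from the unit sphere of $\mathbb R\times\mathbb R^n$. Compute $y\approx e^{Q_t/2}u$ by $O(\chi\ell)$ Lanczos steps, and set $v_t=y/\sqrt{u_0^2+\|y\|^2}$.
   - Sample $b_t\sim\mathrm{Bernoulli}(1/m)$ and set $d_t=mb_t\widetilde\nabla f(x_t,\xi_t)+\lambda\nabla g_{v_t}(x_t)$.
   - Set $x_{t+1}=\Pi_{\mathcal B}(x_t-\eta_td_t)$ and $Q_{t+1}=\mathrm{Lift}(Q_t+\alpha tM(x_t))$.
3. Output $\widetilde x=\Pi_{\mathcal K}(\widehat x)$, where $\widehat x=\sum_ttx_t/\sum_tt$.
---

The procedure Lift uses a polynomial $p$ of degree $O(\ell)$ such that
$$\tfrac12\omega^y\le p(y)\le\omega^y\qquad\text{for }|y|\le14.\tag{1}$$
Three quarters of a Taylor polynomial of $e^{\ell y}$ has this property. Throughout, $h=2\ell\chi^2$ and $Y=Q^\circ/h$ refer to the current $Q$ and $\chi$. Every draw is a fresh uniform unit vector.

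---
**Algorithm 2**: $\mathrm{Lift}(Q)$

Repeat the following pass.

1. Draw $u$ and set $y=p(-Y)u$. If $\|y\|\ge\omega^2$, set $Q\leftarrow Q+h\,yy^\top/\|y\|^2$ and begin a new pass.
2. Draw $u$. If $\|p(Y)u\|<\omega^5$, return $Q$.
3. Set $V=0$. Repeatedly draw $u$ and set $y=(I-V)p(Y)u$. If $\|y\|\ge\omega^2$, add $yy^\top/\|y\|^2$ to $V$. Otherwise go to line 4.
4. Set $Q\leftarrow Q+h(I-V)$.

*Budget rule.* As soon as Lift has made $128N\chi$ draws with the current $\chi$, counted over all calls, discard the pass in progress, set $\chi\leftarrow8\chi$ and begin a new pass.

---

Line 1 raises a direction that lies far below the mean eigenvalue. Lines 3 and 4 handle eigenvalues far above the mean by raising everything else. We call either update a *lift*.

### 4.1 General Convex Optimization

**Theorem 1.** *Let $f$ be convex, assume A1–A3, and let $\varepsilon=G\sqrt{L/T}\le G_1$. Run Algorithm 1 on $f+\frac\varepsilon2\|x\|^2$ with $\beta=\varepsilon$ and with $2G_1,2\sigma$ in place of $G_1,\sigma$. With probability at least $1-\delta$,*
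$$f(\widetilde x)\le f(x^*)+O(\varepsilon),$$
*and the number of products is $O\big(\ell\,\mathsf C(N,\rho\varepsilon/G_1,s(1))\big)$. The hidden constants are absolute.*

If $\varepsilon>G_1$, every feasible point is already $2\varepsilon$-optimal.

### 4.2 Strongly Convex Optimization

**Theorem 2.** *Let $f$ be $\beta$-strongly convex, assume A1–A3, and let $\varepsilon=G^2L/(\beta T)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$f(\widetilde x)\le f(x^*)+282\,\varepsilon,$$
*and the number of products is $O\big(\ell\,\mathsf C(N,\rho\varepsilon/G_1,s(\sqrt{\varepsilon/\beta}))\big)$, with an absolute hidden constant.*

For $n=1$ we have $N=O((1+H^2/G^2)T)$. Both theorems of [12] follow, the second without its factor $\ln T$ and without bounded stochastic gradients.

**Remark 2.** Treat $G_1,G_2,\sigma,\rho,\beta$ as constants. Let $M$ be Lipschitz in Frobenius norm, so that $\Lambda_j=O(j^{-1/2})$. Suppose $\|M(x^*)\|_{[j]}=O(j^{-a})$ with $a\in[0,1]$. Balancing the two terms of $\mathsf C$ gives
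$$\tilde O\big(T^{\max\{1,\,5/(4+2a)\}}\big)\ \text{ products in Theorem 1},\qquad \tilde O\big(T^{3/(2+a)}\big)\ \text{ in Theorem 2}.$$
The table compares these counts with a Krylov method [9, 14] run at every step. The benchmark is granted the same norm bound at every iterate, and logarithms are omitted.

| Bounded norm of $M(x^*)$ | Convex, benchmark | Theorem 1 | Strongly convex, benchmark | Theorem 2 |
|---|---|---|---|---|
| operator ($a=0$) | $T^{5/4}$ | $T^{5/4}$ | $T^{3/2}$ | $T^{3/2}$ |
| Schatten-4 ($a=1/4$) | $T^{11/9}$ | $T^{10/9}$ | $T^{13/9}$ | $T^{4/3}$ |
| Frobenius ($a=1/2$) | $T^{6/5}$ | $T$ | $T^{7/5}$ | $T^{6/5}$ |
| trace ($a=1$) | $T^{7/6}$ | $T$ | $T^{4/3}$ | $T$ |

### 4.3 A Matching Lower Bound

Let $M$ be affine. A *one-projection method* is a randomized algorithm that knows $f$, the linear part of $M$ and the function $\operatorname{tr}M$. It makes adaptive queries $(x,u)\mapsto M(x)u$, chooses a point $\widehat x$, and outputs $\Pi_{\mathcal K}(\widehat x)$. Algorithm 1 is such a method. So are the algorithms of [12] when their eigenvectors are computed by Krylov iterations.

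Call a sequence $(a_j)$ *$r$-admissible* if $a_j$ is nonincreasing, $ja_j$ is nondecreasing, and $r/\sqrt j\le a_j\le1$. Every profile has the two monotonicity properties. The lower limit leaves room for any constraint that is $1$-Lipschitz in Frobenius norm.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\rho,\beta\in(0,1]$, $0<\varepsilon\le c\beta$ and $r=\sqrt{\varepsilon/\beta}$, and let $(a_j)$ be $r$-admissible. Consider the instances with affine $M$ and $\beta$-strongly convex $f$ that satisfy A1–A3 with $G_1=G_2=4$ and $\sigma=0$, and that have $s_j(r)\le Ca_j$ for all $j$. A one-projection method that is $\varepsilon$-optimal with probability at least $2/3$ on each of them needs, in the worst case,*
$$\Omega\Big(\mathsf C\Big(\frac1{\rho^2\beta\varepsilon},\ \rho\varepsilon,\ (a_j)\Big)\Big)\quad\text{queries.}$$

On this class Theorem 2 reaches error $\varepsilon$ with $N=O(\ln(8n)/(\rho^2\beta\varepsilon))$, so the bounds agree up to logarithmic factors. The choice $\beta=\varepsilon/c$ makes $r$ a constant and gives the same conclusion for Theorem 1. In particular, the exponents in Remark 2 are optimal for their profiles.

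## 5 Convergence Rate and Cost Analysis

### 5.1 Proof of Theorems 1 and 2

For $(u_0,u)$ uniform on the unit sphere, define
$$\Phi(Q)=\mathbb E\ln(u_0^2+u^\top e^Qu),\qquad \bar v=\frac{e^{Q/2}u}{\sqrt{u_0^2+u^\top e^Qu}}.$$
Let $\bar v_t$ be this vector for $Q_t$ and the draw made at step $t$.

**Lemma 1.** *We have $\Phi(0)=0$, $\nabla\Phi(Q)=\mathbb E\,\bar v\bar v^\top\succeq0$, and*
$$\Phi(Q)\ge[\lambda_{\max}(Q)]_+-\ln(8n),\qquad \Phi(Q+D)\le\Phi(Q)+\langle\nabla\Phi(Q),D\rangle+\tfrac32\|D\|^2.$$
*Moreover, $\nabla\Phi(Q)\preceq n\,e^{\gamma Q}/\operatorname{tr}e^{\gamma Q}$ for $0<\gamma\le1/2$.*

*Proof.* All but the last claim are Lemma 1 and Proposition 1 of [4], together with the lower bound in the proof of that proposition, applied to $\operatorname{diag}(0,Q)$.

For the last claim, work in an eigenbasis of $Q$ with eigenvalues $\mu_1\ge\dots\ge\mu_n$. By sign symmetry $\nabla\Phi(Q)$ is diagonal. Its first entry is at most $1$. For $i>1$ and $\theta=e^{(\mu_i-\mu_1)/2}$, its $i$th entry is at most
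$$\mathbb E\frac{\theta^2u_i^2}{\theta^2u_i^2+u_1^2}=\frac\theta{1+\theta},$$
because the angle of $(u_1,u_i)$ is uniform. So the $i$th entry is at most $e^{\gamma(\mu_i-\mu_1)}$ for every $i$. Finally, $\operatorname{tr}e^{\gamma Q}\le ne^{\gamma\mu_1}$. ∎

The next lemma locates the directions that Lift finds, with no assumption on spectral gaps.

**Lemma 2.** *Let $F\succ0$ and let $u_1,\dots,u_k$ be unit vectors. Let $V_i$ project onto the span of $Fu_1,\dots,Fu_i$, and suppose $y_i=(I-V_{i-1})Fu_i\neq0$ for all $i$. Then $\langle V_k,\ln F\rangle\ge\sum_i\ln\|y_i\|$.*

*Proof.* Put $U=[u_1\cdots u_k]$ and $\psi(s)=\frac12\ln\det(U^\top F^{2s}U)$. By the Cauchy–Binet formula in an eigenbasis of $F$, the determinant is a nonnegative combination of exponentials in $s$. Hence $\psi$ is convex, and $\psi'(1)\ge\psi(1)-\psi(0)$. Hadamard's inequality gives $\psi(0)\le0$, and Gram–Schmidt gives $\psi(1)=\sum_i\ln\|y_i\|$. Since $V_k=FU(U^\top F^2U)^{-1}U^\top F$, differentiation gives $\psi'(1)=\langle V_k,\ln F\rangle$. ∎

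Each random unit vector $w$ drawn by the two algorithms has an associated matrix $B$, fixed before the draw. It is $p(\pm Y)$, $(I-V)p(Y)$ or $[\,0\ \ e^{Q_t/2}]$. Call the draw *good* if $\|Bw\|\ge\|B\|/\omega$. By considering the coordinate of $w$ along a top right singular vector, a draw is bad with probability at most $\sqrt{n+1}/\omega$.

For the analysis only, we let Lift return immediately once a bad draw has occurred. The process is then always defined, and it is unchanged when all draws are good.

**Lemma 3.** *Suppose the increments $A_t=\alpha tM(x_t)$ satisfy $\|A_t\|\le1$. With probability at least $1-\delta/4$ all draws are good, and then:*

*(a) $Q_{t+1}\succeq Q_t+A_t$ for all $t$, and $\sum_t[\Phi(Q_{t+1})-\Phi(Q_t+A_t)]\le1$;*

*(b) $\|v_t-\bar v_t\|\le1/\omega$ for all $t$;*

*(c) for every $j$, the number of products is $O\big(\ell(j+N\sqrt{1+S_j/\ell})\big)$, where $S_j=\sum_t\|A_t\|_{[j]}$.*

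*Proof.* While $\chi<8n$, the budget rule allows fewer than $K=1200nN$ draws in total. The first $K$ draws are all good with probability at least $1-K\sqrt{n+1}/\omega\ge1-\delta/4$. We assume this and argue by induction over time. Step 3 shows that $\chi$ stays below $8n$.

*Step 1: a single lift.* Suppose $\|Y\|\le14$. A lift adds $hE$ to $Q$, where $E$ is an orthogonal projector. We claim that
$$\operatorname{tr}(E\omega^Y)\le2n\omega^{-2}\operatorname{tr}\omega^Y.\tag{2}$$

In line 1, (1) bounds the left side by $\|\omega^Yp(-Y)u\|/\|y\|\le\omega^{-2}$. Also $\operatorname{tr}\omega^Y\ge1$, since $Y$ is traceless.

In line 4, the last draw is good, so $\|Ep(Y)\|\le\omega^3$. By (1), $\|E\omega^Y\|\le2\omega^3$. Line 2 certifies that $\operatorname{tr}\omega^Y\ge\omega^5$. This proves (2).

The Golden–Thompson inequality and (2) give
$$\operatorname{tr}\omega^{Y+E}\le\operatorname{tr}\big(\omega^Y(I+(\omega-1)E)\big)\le(1+2n/\omega)\operatorname{tr}\omega^Y.$$
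Let $\gamma=\ell/h=1/(2\chi^2)$ and $\Psi(Q)=\gamma^{-1}\ln\operatorname{tr}e^{\gamma Q}$. The lift raises $\Psi$ by at most $2n/(\gamma\omega)$. By Lemma 1, $\nabla\Phi\preceq n\nabla\Psi$ everywhere. Integrating in the direction $E\succeq0$ shows that the lift raises $\Phi$ by at most $4n^2\chi^2/\omega\le256n^4/\omega$. Since $256n^4K\le\omega$, part (a) follows once the bounds on $Y$ and $\chi$ are established.

*Step 2: the spread.* Consider a stretch of one call of Lift during which $\chi$ is constant, and suppose it begins with spread at most $13h$. Lifts do not lower $\lambda_{\min}(Q)$. We have $\lambda_{\max}\le\Psi\le\lambda_{\max}+\gamma^{-1}\ln n$, so by Step 1 they raise $\lambda_{\max}(Q)$ by at most $\gamma^{-1}(\ln n+2nK/\omega)\le h$ in total. The spread therefore stays at most $14h$, which keeps $\|Y\|\le14$.

At a return, the last two draws are good, so $\|p(-Y)\|<\omega^3$ and $\|p(Y)\|<\omega^6$. By (1), the spectrum of $Y$ lies in $[-4,7]$. The returned spread is at most $11h$, and the next call begins with spread at most $13h$.

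If instead $\chi$ increases, then $h$ is multiplied by $64$. The next stretch begins with spread at most half the new $h$.

*Step 3: the number of draws.* A *phase* is the whole period with one value of $\chi$. We claim that a phase does not exhaust its budget if the increments can be written as $A_t=A_t'+A_t''+c_tI$ with
$$\sum_t\|A_t'\|\le h/4,\qquad\sum_t\|A_t''\|_*\le N\chi h.\tag{3}$$

Let $Q_{\rm in}$ be the matrix at the start of the phase. Its spread is at most $h/2$. Let $Z=(Q_{\rm in}+\sum A_t')^\circ/h$, where the sum is over the increments received so far in the phase. Then $\|Z\|\le1$. We track $\Delta=\|Y-Z\|_F^2$, which starts at zero.

An increment changes $Y-Z$ by $(A_t'')^\circ/h$. Before and after it, $Y-Z$ is traceless and has norm at most $15$. So $\Delta$ grows by at most $30\|A_t''\|_*/h$.

For a lift in line 1, let $w=y/\|y\|$. Lemma 2 with $F=p(-Y)$, together with (1), gives $w^\top Yw\le-2$. Removing the trace does not increase the Frobenius norm, so the new value of $\Delta$ is at most
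$$\|Y-Z+ww^\top\|_F^2\le\Delta+2(-2+1)+1=\Delta-1.$$

In line 3, let $k$ be the rank of $V$. Lemma 2 with $F=p(Y)$ gives $\langle V,Y\rangle\ge2k$. After line 4 the value of $\Delta$ is at most $\|Y-Z-V\|_F^2\le\Delta-k$. The same inequality shows that $k\le\Delta$ for an unfinished $V$. A finished $V$ has $k\ge1$, because $\|p(Y)\|\ge\omega^5$ and the first draw is good.

Hence the number $J$ of vectors accepted in lines 1 and 3 during the phase is at most $30N\chi$. At most $N$ passes end in a return, and each uses two draws. Every other finished pass uses at most four draws per accepted vector. Allowing for one unfinished pass, the phase makes at most $2N+4J+3<128N\chi$ draws. This proves the claim.

The choice $A_t''=A_t$ satisfies (3) whenever $\chi\ge n$. Thus $\chi<8n$ throughout, which completes the induction.

Now fix $j$. Let $c_t$ attain the minimum in Definition 1, and obtain $A_t'$ by clipping the eigenvalues of $A_t-c_tI$ at $\pm\|A_t\|_{[j]}$. Only the $j$ largest singular values can be affected, so $\|A_t''\|_*\le j\|A_t\|_{[j]}$. Then (3) holds when $\chi\ge\max\{\sqrt{2S_j/\ell},\,j/N\}$. The final value of $\chi$ therefore satisfies
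$$\chi\le8\max\{1,\sqrt{2S_j/\ell},\,j/N\}.\tag{4}$$

*Step 4: the exponential.* We use two known facts. After $k$ Lanczos steps, the error in $e^{Q/2}u$ is at most $2\|u\|$ times the best uniform error of a polynomial of degree below $k$ for $e^{z/2}$ on $[\lambda_{\min}(Q),\lambda_{\max}(Q)]$ (see [13]). Also, $e^{-z}$ has a uniform $\epsilon$-approximation on $[0,b]$ of degree $O(\sqrt{\max\{b,\ln(1/\epsilon)\}\ln(1/\epsilon)})$ [15].

The spread of $Q_t$ is at most $11h$. Hence $O(\sqrt{h\ell})=O(\chi\ell)$ steps give error at most $\omega^{-3}\|e^{Q_t/2}\|$. This fixes the constant in Algorithm 1. For a good draw the relative error is at most $\omega^{-2}$, and normalization at most doubles it. This proves (b).

Each draw in Lift costs $O(\ell)$ products, and the budgets grow geometrically. The total is $O(\ell N\chi)$ for the final $\chi$, so (4) proves (c). ∎

We now bound the optimization error. The same argument shows that the iterates stay near $x^*$, which is why only the local profile enters the cost. Write $r_t=\|x_t-x^*\|$, $R=\sum_ttr_t^2$ and $\Sigma=\sum_tt\in[N^2/2,N^2]$.

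**Lemma 4.** *In the setting of Theorem 2, with probability at least $1-\delta$ the conclusions of Lemma 3 hold and*
$$\Sigma\big(f(\widehat x)-f(x^*)+\lambda[g(\widehat x)]_+\big)+\tfrac\beta4R\le141N^2\varepsilon.$$

*Proof.* Strong convexity along a diameter of $\mathcal B$ gives $\beta\le G_1\le H$. The parameters satisfy
$$N^2\varepsilon=\frac{mNG^2L}\beta,\qquad H^2\ln(8n)\le mG^2,\qquad \alpha=\frac{\lambda\ln(8n)}{24N^2\varepsilon},\qquad\lambda\alpha NG_2^2\le\frac\beta{24}.$$
In particular $\|A_t\|\le\alpha NG_2\le1$, so Lemma 3 applies.

*The dual matrix.* Let $D_t=M(x_t)-M(x^*)$. Then $\|D_t\|\le G_2r_t$, and $M(x_t)\preceq D_t$ because $x^*$ is feasible. Since $\Phi$ is monotone, Lemma 1 gives
$$\Phi(Q_t+A_t)\le\Phi(Q_t+\alpha tD_t)\le\Phi(Q_t)+\alpha t\langle\nabla\Phi(Q_t),D_t\rangle+\tfrac32\alpha^2t^2G_2^2r_t^2.$$
By Lemma 3(a) and convexity, $Q_{N+1}\succeq\alpha\Sigma M(\widehat x)$. Hence $\Phi(Q_{N+1})\ge\alpha\Sigma[g(\widehat x)]_+-\ln(8n)$. Sum over $t$, use Lemma 3(a) again, and multiply by $\lambda/\alpha$. This yields
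$$\lambda\Sigma[g(\widehat x)]_+\le\lambda\sum_tt\langle\nabla\Phi(Q_t),D_t\rangle+\tfrac\beta{16}R+36N^2\varepsilon.\tag{5}$$

*The primal iterates.* The update gives $\langle d_t,x_t-x^*\rangle\le(r_t^2-r_{t+1}^2)/(2\eta_t)+\eta_t\|d_t\|^2/2$. Multiply by $t$ and sum. Using strong convexity of $f$ and convexity of $g_{v_t}$, we get
$$\Sigma(f(\widehat x)-f(x^*))+\tfrac\beta2R+\lambda\sum_tt\,v_t^\top D_tv_t\le\tfrac\beta{16}R+\frac8\beta\sum_t\|d_t\|^2+\sum_t\zeta_t,\tag{6}$$
where $\zeta_t=t\langle mb_t\widetilde\nabla f(x_t,\xi_t)-\nabla f(x_t),x^*-x_t\rangle$.

*Concentration.* Each of (7)–(9) below holds with probability at least $1-\delta/4$, by Markov's inequality for an exponential supermartingale. Expectations are conditional on the history before step $t$.

Let $U_t=\|\widetilde\nabla f(x_t,\xi_t)\|/G$. By A1, A2 and convexity of $z\mapsto e^{z^2}$, we have $\mathbb Ee^{U_t^2}\le e$. Thus $\mathbb Ee^{b_tU_t^2}\le e^{2/m}$, which gives $\sum_tb_tU_t^2\le2T+L$. Consequently
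$$\frac8\beta\sum_t\|d_t\|^2\le\frac{16}\beta\big(m^2G^2(2T+L)+NH^2\big)\le64N^2\varepsilon.\tag{7}$$

Next let $S=\langle\widetilde\nabla f(x_t,\xi_t),z\rangle$, where $z$ is determined by the history and $G\|z\|\le1$. The inequalities $e^S\le1+S+\frac12S^2e^{|S|}$ and $\frac12U^2e^U\le e^{U^2-1/2}$ give $\mathbb Ee^S\le1+\mathbb ES+2G^2\|z\|^2$. Hence
$$\mathbb Ee^{b_tS-\mathbb ES/m}\le e^{2G^2\|z\|^2/m}.$$
Take $z=\theta mt(x^*-x_t)$ with $\theta=\beta/(32mNG^2)$, for which $G\|z\|\le1$. Then $\mathbb Ee^{\theta\zeta_t}\le\exp(2\theta^2mG^2t^2r_t^2)$, and so
$$\sum_t\zeta_t\le\tfrac\beta{16}R+32N^2\varepsilon.\tag{8}$$

Finally, $\zeta_t'=\lambda t\langle\nabla\Phi(Q_t)-\bar v_t\bar v_t^\top,D_t\rangle$ has mean zero and lies in an interval of length $2Htr_t$. Hoeffding's lemma with parameter $\beta/(8NH^2)$ gives
$$\sum_t\zeta_t'\le\tfrac\beta{16}R+8N^2\varepsilon.\tag{9}$$

By Lemma 3(b), replacing $\bar v_t$ by $v_t$ in (9) costs at most $4H\Sigma/\omega\le NH\le N^2\varepsilon$. Adding (5) and (6) and substituting (7)–(9) proves the lemma. ∎

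*Proof of Theorem 2.* By A1 and A3,
$$0\le f(\widetilde x)-f(x^*)\le f(\widehat x)-f(x^*)+\lambda[g(\widehat x)]_+.$$
Lemma 4 now gives the error bound. It also gives $R\le564N^2r^2$, where $r=\sqrt{\varepsilon/\beta}$. By Cauchy–Schwarz, $\sum_ttr_t\le\sqrt{\Sigma R}\le24N^2r$. Therefore, for every $j$,
$$S_j\le\alpha\sum_tt\big(\|M(x^*)\|_{[j]}+\Lambda_jr_t\big)\le24\alpha N^2s_j(r)\le\ell\lambda s_j(r)/\varepsilon.$$
Lemma 3(c) gives the number of products. ∎

*Proof of Theorem 1.* The regularized objective satisfies A1 and A2 with $2G_1$ and $2\sigma$. This doubles $G$ and $H$, and leaves $m$ and $N$ unchanged. Theorem 2 applies with accuracy parameter $4\varepsilon$ and radius $2$. The regularizer adds at most $\varepsilon/2$ to the error. The regularized minimizer is within distance $2$ of $x^*$, so its profile at radius $2$ is at most $4s(1)$. ∎

### 5.2 Proof of Theorem 3

Let $\Gamma$ be an $n\times(n-k)$ standard Gaussian matrix with $2\le k<n/2$. Put $W=\Gamma\Gamma^\top/\|\Gamma\|_F^2$, and let $P$ project onto its $k$-dimensional kernel. The next lemma is a fixed-trace version of the overlap bound in [18]. We prove it because our methods are told the trace.

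**Lemma 5.** *If a matrix $U\succeq0$ with $\|U\|_F\le1$ is computed from $\nu\le n/2$ adaptive products with $W$, then*
$$\mathbb E\langle U,P\rangle\le2\sqrt k\big(\sqrt{2\nu/n}+\sqrt{2k/n}\big).$$

*Proof.* Fix the internal randomness. We may assume that the queries $q_1,\dots,q_\nu$ are orthonormal. Let $V_i$ project onto the span of the first $i$.

We reveal extra information so that, after $i$ queries, $W=W_i+\Gamma_i\Gamma_i^\top$ with $W_i\succeq0$ known. Here $\Gamma_i$ is conditionally uniform on a sphere in the space of $n\times(n-k-i)$ matrices with $V_i\Gamma_i=0$. This holds for $i=0$.

Given $q_{i+1}$, reveal $z=\Gamma_i^\top q_{i+1}$. Choose from $z$ an orthogonal matrix $O$ whose first column is parallel to $z$. Write $\Gamma_iO=[\,w\ \ \Gamma_{i+1}]$, reveal $w$, and put $W_{i+1}=W_i+ww^\top$. Then $\Gamma_{i+1}^\top q_{i+1}=0$, so the answer $Wq_{i+1}=W_{i+1}q_{i+1}$ is known. Conditioning a uniform point of a sphere on an orthogonal projection leaves the remaining component uniform on a sphere. Applying this fact twice completes the induction.

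The range of $\Gamma_i$ is thus a uniformly random subspace of codimension $k$ in the range of $I-V_i$. Let $R_i$ project onto its orthogonal complement there. Since $\ker W\subseteq\ker\Gamma_i^\top$,
$$P\preceq V_i+R_i,\qquad \mathbb E[R_i\mid\text{revealed data}]=\tfrac k{n-i}(I-V_i).$$
It follows that $\mathbb E\,q_{i+1}^\top Pq_{i+1}\le k/(n-i)$. With $V=V_\nu$, summing gives $\mathbb E\operatorname{tr}(VP)\le2\nu k/n$. Finally,
$$P\preceq2VPV+2(I-V)P(I-V)\preceq2VPV+2R_\nu.$$
We have $\langle U,VPV\rangle\le\sqrt{\operatorname{tr}(VP)}$ and $\mathbb E\langle U,R_\nu\rangle\le k/\sqrt{n-\nu}$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 3.* Take $c$ sufficiently small, and set
$$N_0=\frac1{\rho^2\beta\varepsilon},\qquad k=\lfloor N_0/128\rfloor\ge N_0/256,\qquad\tau=8\rho\varepsilon.$$
Then $k\ge2$, $k\tau^2\le r^2/2$ and $2\rho\sqrt k\ge1$.

Let $n$ be the largest integer for which $n\le6400k$ or $8000\tau(n/k)^2\le a_n$. Both conditions fail at $j=n+1$, and this choice of $j$ shows that $\mathsf C(N_0,\rho\varepsilon,(a_j))=O(n)$. It suffices to rule out methods with at most $n/6400$ queries.

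*The instance.* Let $B=40\tau n^3k^{-2}W$, whose trace is deterministic. The variable is $x=(X,X',z)$, where $X,X'$ are symmetric matrices, $z$ is a scalar, and $\|x\|^2=\|X\|_F^2+\|X'\|_F^2+z^2$. Define
$$M(x)=-B-X-2\rho zI,\qquad f(x)=z+\|X-X'\|_F+\tfrac\beta2\|x\|^2.$$
Every query can be answered by one product with $W$.

We use the standard Gaussian facts $\mathbb E\|\Gamma\|^2\le5n$ and $\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^{-1}=(n-k)/(k-1)$. Since $\|\Gamma\|_F$ is independent of $W$, they give $\mathbb E\|W\|\le10/n$ and $\mathbb E\operatorname{tr}W^\dagger\le2n^3/k$, where $W^\dagger$ is the pseudoinverse. By Markov's inequality, with probability at least $0.9$ both $\|W\|\le200/n$ and $\operatorname{tr}W^\dagger\le40n^3/k$. On this event,
$$\|B\|\le8000\tau(n/k)^2,\qquad B\text{ has at most }2k\text{ eigenvalues below }\tau.\tag{10}$$

*The optimal value.* Under (10), take $z=-4\varepsilon$ and $X=X'=(\tau I-B)_+$, the positive semidefinite part. Then $M(x)\preceq0$ and $\|x\|^2\le4k\tau^2+16\varepsilon^2\le4r^2\le1$. Hence
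$$f(x^*)\le-2\varepsilon.\tag{11}$$
Every feasible point satisfies $\langle M(x),P\rangle\le0$, that is,
$$z\ge-\langle X,P\rangle/(2\rho k).\tag{12}$$
Thus $f(x)\ge-\|x\|/(2\rho\sqrt k)+\frac\beta2\|x\|^2$ on $\mathcal K$. With (11), this gives $\|x^*\|\le16r$.

*Membership in the class.* Assume (10). By the choice of $n$, either $\|B\|\le a_n$, or $n=6400k$ and $\|B\|=O(\tau)=O(r/\sqrt n)$. In both cases $\|B\|=O(a_n)$, and $\|B\|\le1$ for small $c$. So A1 holds with $G_1=G_2=4$.

The point $(0,0,1)$ has $g\le-2\rho$. Moving an infeasible $x$ a fraction $g(x)/(g(x)+2\rho)$ of the way towards it reaches $\mathcal K$, which proves A3.

Since $\Lambda_j\le j^{-1/2}$, admissibility gives
$$s_j(r)\le\|B\|\min\{1,n/j\}+17r/\sqrt j\le Ca_j.$$

*The final projection.* Let $\widehat X'$ be the second block of $\widehat x$. Put $U=\widehat X'/\|\widehat X'\|_F$, or $U=0$ if that block vanishes. Membership in $\mathcal K$ involves $X'$ only through the ball constraint. The output $\widetilde x=(X,X',z)$ therefore has $X'=\theta U$ for some $\theta\ge0$.

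Write $\pi=\langle U_+,P\rangle$. Then $\langle X,P\rangle\le\theta\pi+\sqrt k\,\|X-X'\|_F$. By (12) and $2\rho\sqrt k\ge1$,
$$f(\widetilde x)\ge-\frac{\theta\pi}{2\rho k}+\frac\beta2\theta^2\ge-\frac{\pi^2}{8\beta\rho^2k^2}\ge-\frac{32\,\varepsilon\,\pi^2}k.$$
By (11), an $\varepsilon$-optimal output under (10) requires $\pi\ge\sqrt{k/32}$. A successful method makes this happen with probability at least $0.9\cdot\frac23=0.6$.

However, $U_+$ is determined before the projection. With at most $n/6400$ queries and $k\le n/6400$, Lemma 5 gives $\mathbb E\pi\le4\sqrt{k/3200}$. Markov's inequality then bounds the same probability by $0.4$, a contradiction. ∎

## 6 Conclusions

One projection suffices for the optimal stochastic rates even when no gradient of the eigenvalue constraint is available. The linear algebra needed in its place is described, up to logarithmic factors, by $\min_j\{j+N\sqrt{1+s_j/\tau}\}$. One algorithm attains this bound for all admissible profiles without knowing them. Our lower bound concerns methods whose projection comes last. It leaves open the logarithmic factors and the value of a projection made earlier in the run.
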